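# Sharp worst-case rates of the inexact Broyden method for nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the inexact quasi-Newton method of Arias and Gómez, with the good Broyden update, must converge when it approaches a nonsingular zero of a function with Lipschitz Jacobian in a fixed dimension $n\ge2$. For forcing terms of order $k^{-a}$, the worst error over all directions allowed by the residual test is $k^{-(\gamma+o(1))k}$. Here $\gamma=a$ for $a\le 1/2$, $\gamma=1/2$ for $1/2\le a\le n/2$, and $\gamma=(2a+n-1)/(4n-2)$ for $a\ge n/2$. Thus, tightening the inner tolerance from $k^{-1/2}$ to $k^{-n/2}$ does not improve the exponent. The rates are attained on linear systems arbitrarily close to the identity. Finally, for each $K$ we give a $2\times2$ linear system on which the method, with GMRES and forcing terms $1/(k+2)$, still has relative residual at least $(c/\sqrt K)^K$ after $K$ steps.

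**Keywords** Broyden's method · Inexact quasi-Newton methods · Forcing terms · Superlinear convergence · Lower bounds

**Mathematics Subject Classification (2010)** 65H10 · 90C53 · 49M15

## 1 Introduction

Consider the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a Lipschitz Jacobian, and let $x^*$ be a solution at which the Jacobian is nonsingular.

*Broyden's method* [2] solves (1) without derivatives and converges locally and superlinearly [3]. Two kinds of quantitative results are known for it. Bounds of the form $(C/\sqrt k)^k$ go back to Broyden [6] for linear systems, and appear for nonlinear systems in the work of Griewank [7] and of Lin, Ye and Zhang [8]. In fixed dimension these bounds are eventually very pessimistic: Gay [4] proved that the method solves a linear system in at most $2n$ steps and is $2n$-step quadratically convergent in general. O'Leary [5] explained the termination by means of nested subspaces.

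All these results assume that the linear system of each iteration is solved exactly. *Inexact methods* only require a relative residual of at most $\theta_k$, the forcing term. For Newton's method the consequences are well understood [9]: up to a quadratic term, each step multiplies $\|F\|$ by at most $\theta_k$. The local analysis of inexact quasi-Newton methods goes back to Eisenstat and Steihaug [10]. More recently, Arias and Gómez [1] proposed the IFDQ method, which adds a two-sided line search, and obtained superlinear convergence when $\theta_k\to0$ and the Dennis–Moré condition holds [1, Theorem 5]. They implement it with the good Broyden update, $B_0=I$, GMRES [11] and $\theta_k=1/(k+2)$. Their theorem gives no rate. The analogy with Newton's method suggests an error of roughly $\prod_{j<k}\theta_j=k^{-(1+o(1))k}$.

In this paper we show that this guess is wrong and find the best rate that can be guaranteed. For $n\ge2$ and $\theta_k$ of order $k^{-a}$, the worst error among runs converging to $x^*$ is $k^{-(\gamma_n(a)+o(1))k}$, where

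$$\gamma_n(a)=\begin{cases}a,&0<a\le 1/2,\\[2pt] 1/2,&1/2\le a\le n/2,\\[2pt] \dfrac{2a+n-1}{4n-2},&a\ge n/2.\end{cases}\tag{2}$$

We also settle two other usual choices of forcing terms; see Table 1.

**Table 1** Worst-case local rates for fixed $n\ge2$, over all directions satisfying the residual test

| Order of $\theta_k$ | Inexact Newton | Inexact Broyden |
|---|---|---|
| $k^{-a}$ | $k^{-(a+o(1))k}$ | $k^{-(\gamma_n(a)+o(1))k}$ |
| $e^{-ak}$ | $e^{-(a+o(1))k^2/2}$ | $e^{-(a+o(1))k^2/(4n-2)}$ |
| $\Vert F(x_k)\Vert^a$, $0<a\le4/5$ | R-order $1+a$ | R-order $(1+a)^{1/(2n-1)}$ |

For $a\le n/2$, the upper bound in the first row follows from the classical argument of [3, 6–8]. The other upper bounds rest on a perturbed form of Gay's theorem. To our knowledge, this estimate and the constructions attaining the bounds are new. Slow quasi-Newton runs were recently constructed in [12] for BFGS with exact line search, where the slowness comes from the nonlinearity. Our examples are linear, and only the inner residuals prevent them from terminating.

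In Section 2 we recall the algorithm. In Section 3 we prove the upper bounds and construct infinite runs that attain them, using specially chosen residuals. In Section 4 we show that GMRES itself produces the exponent $1/2$ over any prescribed finite number of steps. Section 5 contains some final remarks.

## 2 Algorithm

We write $F_k=F(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and all computations are in exact arithmetic. The following is the method of [1], with the update used in its experiments.

**Algorithm 1** IFDQ with the good Broyden update.

**Require:** $x_0\in\mathbb R^n$, a nonsingular $B_0$, $\lambda\in(0,1/3)$, $\beta,\theta\in(0,1)$, and forcing terms $\theta_k\in(0,\theta)$.

**Step 1:** Choose $d_k$ such that $r_k:=B_kd_k+F_k$ satisfies

$$\|r_k\|\le\theta_k\|F_k\|.\tag{3}$$

**Step 2:** For $\alpha=1,\beta,\beta^2,\dots$, as long as $\alpha\ge\lambda$, try $s=\alpha d_k$ and then $s=-\alpha d_k$. Let $s_k$ be the first trial with $\|F(x_k+s)\|<(1-\lambda\alpha)\|F_k\|$, and set $x_{k+1}=x_k+s_k$. If there is none, stop.

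**Step 3:** With $y_k=F_{k+1}-F_k$ and $v_k=s_k/\|s_k\|^2$, set

$$B_{k+1}=B_k+(y_k-B_ks_k)v_k^T.\tag{4}$$

A *run* is an infinite sequence generated by Algorithm 1. Along a run, $F_k\neq0$ and $s_k\ne0$. We call step $k$ *full* if $s_k=d_k$, and we put

$$\rho_k=\frac{\|F_{k+1}\|}{\|F_k\|},\qquad \ell=2n-1.$$

**Remark 1** *As in the convergence theory of [1, 9], any $d_k$ satisfying (3) is allowed. A particular linear solver is imposed only in Section 4.*

## 3 Convergence theory

Throughout this section $n\ge2$. The upper bounds use the following assumptions.

**A1.** $F'$ is Lipschitz continuous.

**A2.** The run converges to a solution $x^*$ of (1), and $J=F'(x^*)$ is nonsingular.

**A3.** $\theta_k\to0$.

They hold under the hypotheses of [1, Theorem 5]. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. In the upper bounds they may depend on the run. The symbol $\asymp$ means that the quotient of the two sides lies between two such constants. By A2, $\|x_k-x^*\|\asymp\|F_k\|$, so it suffices to estimate $\|F_k\|$. We write

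$$E_k=B_k-J,\qquad \nu_k=y_k-Js_k.$$

The first lemma adapts the bounded deterioration argument of [3] to Algorithm 1.

**Lemma 1** *Assume A1–A3. Then $\{B_k\}$ is bounded and $\|\nu_k\|\le C\|F_k\|\|s_k\|$. For all large $k$, step $k$ is full, $\|s_k\|\asymp\|F_k\|$, and*

$$\rho_k\le\theta_k+\kappa_k,\qquad\text{where }\ \sum_k\kappa_k^2<\infty.\tag{5}$$

*Proof* Step 2 gives $\rho_k\le1-\lambda^2$, so $\|F_k\|$ decreases at least geometrically. The bound on $\nu_k$ follows from A1 and $\|x_k-x^*\|\asymp\|F_k\|$.

By (4), $E_{k+1}=E_k(I-s_kv_k^T)+\nu_kv_k^T$, and the two terms are orthogonal in the Frobenius inner product. With $\tau_k=\|E_ks_k\|/\|s_k\|$, we obtain

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\tau_k^2+\|\nu_k\|^2/\|s_k\|^2.$$

Hence $\{B_k\}$ is bounded and $\sum\tau_k^2<\infty$.

Since $d_k$ is parallel to $s_k$, we have $\|E_kd_k\|=\tau_k\|d_k\|$. The identity $Jd_k=-F_k+r_k-E_kd_k$ then gives $\|d_k\|\asymp\|F_k\|$ for large $k$, and

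$$F(x_k+d_k)=r_k-E_kd_k+O(\|F_k\|^2).$$

So the first trial in Step 2 is eventually accepted, and (5) holds with $\kappa_k=C(\tau_k+\|F_k\|)$. □

To use the dimension, we associate with each iterate the polynomials

$$P_k(t)=(1-t)B_k+tJ,\qquad R_k=\operatorname{adj}P_k,\qquad p_k=\det P_k,\qquad q_k=R_kF_k.$$

The vector polynomial $q_k$ has degree at most $n-1$, and $q_k(1)=\operatorname{adj}(J)F_k$. The next lemma is purely algebraic and does not use the tests in Steps 1 and 2.

**Lemma 2** *If $s_k=d_k\ne0$ and $B_{k+1}$ is given by (4), then*

$$t\,q_{k+1}=q_k+p_ks_k+(tR_{k+1}-R_k)r_k+tR_k\nu_k,\tag{6}$$

$$p_{k+1}=v_k^T(q_{k+1}-q_k-tR_k\nu_k).\tag{7}$$

*Proof* For any square matrix $P$ and vectors $g,v$,

$$\operatorname{adj}(P+gv^T)g=\operatorname{adj}(P)g,\qquad v^T\operatorname{adj}(P+gv^T)=v^T\operatorname{adj}(P).$$

This follows from the Sherman–Morrison formula when both matrices are invertible, and by continuity otherwise. Since $P_{k+1}=P_k+(1-t)(F_{k+1}-r_k)v_k^T$, we get

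$$R_{k+1}(F_{k+1}-r_k)=R_k(F_{k+1}-r_k),\qquad v_k^TR_{k+1}=v_k^TR_k.\tag{8}$$

Moreover,

$$P_ks_k=t(F_{k+1}-r_k)-F_k+r_k-t\nu_k,\qquad P_{k+1}s_k=F_{k+1}-F_k-t\nu_k.$$

Multiply the first identity by $R_k$ and the second by $v_k^TR_{k+1}$. Then (8) and $v_k^Ts_k=1$ give (6) and (7). □

The following theorem shows what remains of finite termination when the solves are inexact.

**Theorem 1** *Assume A1–A3. For all large $k$,*

$$\|F_{k+\ell}\|\le C\Big(\max_{k\le j<k+\ell}\theta_j+\|F_{k-1}\|\Big)\Big(\max_{k\le j<k+\ell}\rho_j\Big)^{n-1}\|F_k\|.\tag{9}$$

*Proof* Let $Q_j^i$ be the largest norm of a coefficient of degree at least $i$ in $q_j/\|F_j\|$. Then $Q_j^n=0$. Also $Q_j^0\ge c$, because $q_j(1)=\operatorname{adj}(J)F_j$.

By Lemma 1, the coefficients of $R_j$ are bounded, and $\|v_{j-1}\|\le C/\|F_{j-1}\|$ for large $j$. Thus (7) shows that the coefficients of $p_j$ of degree at least $i+1$ are

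$$O\big(Q_j^{i+1}+Q_{j-1}^{i+1}+\|F_{j-1}\|\big).$$

Comparing coefficients in (6), we obtain

$$\rho_jQ_{j+1}^i\le C\max\big\{Q_j^{i+1},\ Q_{j-1}^{i+1},\ \theta_j+\|F_{j-1}\|\big\},\qquad 0\le i<n.\tag{10}$$

Apply (10) with $i=0$ and $j=j_1:=k+\ell-1$. If the third term attains the maximum, stop. Otherwise the maximum is $Q^1_{j_2+1}$ for some $j_2\in\{j_1-1,j_1-2\}$, and we apply (10) with $i=1$ and $j=j_2$. Continue in this way. Since $Q_j^n=0$, the process stops after $m\le n$ applications. It yields indices $j_1>\dots>j_m\ge j_1-2(n-1)=k$ such that

$$\rho_{j_1}\cdots\rho_{j_m}\le C\big(\theta_{j_m}+\|F_{j_m-1}\|\big).$$

The product $\rho_k\cdots\rho_{k+\ell-1}$ has $\ell-m\ge n-1$ further factors, all less than one. This gives (9). □

We now turn to the lower bounds. The runs will consist of cycles of $\ell$ steps. In each cycle exact solves would reach the solution, and we use the residuals to steer the iterate to a point from which the cycle can be repeated.

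We first describe the end of an exact cycle. The termination statement is a form of Gay's theorem [4].

**Lemma 3** *Let $F(x)=x$ and let $B_0-I$ be singular. Suppose that $s_k=d_k\neq0$, $r_k=0$ and (4) hold for $0\le k<\ell$. Then $x_\ell=0$ and $B_\ell-I$ is nilpotent.*

*Proof* The coefficient of $t^n$ in $p_0$ is $\det(I-B_0)=0$. Since $r_k=\nu_k=0$, induction in (6) and (7) gives

$$\deg q_k\le n-1-\lceil k/2\rceil,\qquad \deg p_k\le n-1-\lfloor k/2\rfloor,$$

where a negative degree means the zero polynomial. Hence $x_\ell=q_\ell(1)=0$. Also $p_\ell(t)=\det\big(I+(1-t)(B_\ell-I)\big)$ is constant, so $B_\ell-I$ is nilpotent. □

Let $e_1,\dots,e_n$ be the standard basis, and let $N$ be the shift given by $Ne_1=0$ and $Ne_{i+1}=e_i$. For a scalar $\delta$, a symmetric matrix $G$ and scalars $u_j$, consider the recurrence

$$\begin{aligned}w_j&=(I+\delta M_j)^{-1}(z_j-\delta u_je_n),\\ z_{j+1}&=M_jw_j+u_je_n,\\ M_{j+1}&=M_j\Big(I-\frac{w_jw_j^TG}{w_j^TGw_j}\Big),\qquad 0\le j<\ell.\end{aligned}\tag{11}$$

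This is Broyden's method in scaled coordinates. Indeed, let $\delta,\xi>0$ and $G=S^TS$ with $S$ nonsingular. Substitution shows that

$$x_j=\xi\delta^jSz_j,\quad B_j=I+\delta SM_jS^{-1},\quad s_j=-\xi\delta^jSw_j,\quad r_j=\xi\delta^{j+1}u_jSe_n\tag{12}$$

satisfy $x_{j+1}=x_j+s_j$, $B_js_j+x_j=r_j$ and (4) for $F(x)=x$.

We always take $u_0=\dots=u_{n-2}=0$, and write $u=(u_{n-1},\dots,u_{\ell-1})\in\mathbb R^n$. The next lemma analyzes (11) at the limiting parameters

$$(M_0,G,\delta)=\pi_0:=(N,e_1e_1^T,0).$$

**Lemma 4** *There is a vector $\bar z$ such that, for the parameters $\pi_0$, $z_0=\bar z$ and $u=0$, the recurrence (11) is well defined and*

$$e_1^Tz_j\ne0\quad(0\le j<\ell),\qquad z_\ell=0,\qquad M_\ell=N.$$

*Moreover, $\partial z_\ell/\partial u$ is nonsingular at this point.*

*Proof* At $\pi_0$ we have $w_j=z_j$. The update changes only the first column of $M_j$, and it enforces $M_{j+1}z_j=0$. Therefore, as long as the denominators are nonzero,

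$$M_{j+1}=N\Big(I-\frac{z_je_1^T}{e_1^Tz_j}\Big),\qquad z_{j+1}=N\Big(z_j-\frac{e_1^Tz_j}{e_1^Tz_{j-1}}z_{j-1}\Big)+u_je_n,\tag{13}$$

where $z_{-1}=e_1$.

Identify $e_i$ with the monomial $\zeta^{i-1}$, so that $Nf=(f-f(0))/\zeta$. Write $\Phi(\mathsf a,\mathsf b;\mathsf c)$ for the hypergeometric series ${}_2F_1(\mathsf a,\mathsf b;\mathsf c;\zeta)$, which is symmetric in $\mathsf a,\mathsf b$. We use the relation underlying Gauss's continued fraction [13],

$$\Phi(\mathsf a,\mathsf b+1;\mathsf c+1)-\Phi(\mathsf a,\mathsf b;\mathsf c)=\frac{\mathsf a(\mathsf c-\mathsf b)}{\mathsf c(\mathsf c+1)}\,\zeta\,\Phi(\mathsf a+1,\mathsf b+1;\mathsf c+2).$$

For $0\le i\le n-1$, define

$$f_{2i-1}=\Phi(i+1-n,\,i;\,2i+1),\qquad f_{2i}=\Phi(i+1-n,\,i+1;\,2i+2).$$

These are polynomials of degree less than $n$ with constant term $1$, and $f_{-1}=f_{\ell-2}=f_{\ell-1}=1$. Gauss's relation gives $f_j-f_{j-1}=g_j\zeta f_{j+1}$ for $0\le j\le\ell-2$, where

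$$g_{2i}=\frac{i+1-n}{2(2i+1)}\ne0,\qquad g_{2i+1}=\frac{i+1+n}{2(2i+3)}\ne0\qquad(0\le i\le n-2).$$

Take $\bar z=f_0$. By (13), $z_j=g_0\cdots g_{j-1}f_j$ for $j<\ell$, and then $z_\ell=0$ and $M_\ell=N$.

Now change only $u_{\ell-h}$, by an amount $\varepsilon$, where $1\le h\le n$. We claim that, for $1\le i\le h$, the change in $z_{\ell-h+i}$ belongs to

$$\varepsilon e_{n+1-i}+\operatorname{span}\{e_{n+2-i},\dots,e_n\}.$$

This is clear for $i=1$. If it holds up to some $i<h$, no first coordinate has changed yet. The quotient in the second formula of (13) is then unchanged, and the claim follows for $i+1$. Taking $i=h$ shows that $\partial z_\ell/\partial u$ is triangular with unit diagonal. □

The next theorem joins infinitely many cycles. For $0<\sigma\le1/3$, we use the fixed problem

$$F(x)=(I+\sigma N)^{-1}x,\qquad B_0=I.\tag{14}$$

**Theorem 2** *There are constants $c_0\in(0,1)$ and $C_0\ge1$, depending only on $n$ and $\sigma$, with the following property. Let $\delta_m,\eta_m>0$, $m\ge0$, satisfy*

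$$\tfrac12\delta_m\le\delta_{m+1}\le\delta_m,\qquad \sum_m\delta_m^2\le c_0,\qquad \eta_m\le c_0,$$

*and put $\xi_m=\prod_{i<m}\eta_i\delta_i^\ell$. Then for problem (14) there are a point $x_0$ and directions $d_k$, all accepted as full steps in Step 2, such that*

$$C_0^{-1}\xi_m\delta_m^j\le\|F_k\|\le C_0\,\xi_m\delta_m^j,\qquad \|r_k\|\le C_0\,\eta_m\delta_m^n\|F_k\|\tag{15}$$

*whenever $k=m\ell+j$ with $0\le j<\ell$. Moreover, $\|B_k^{-1}\|\le2$ for all $k$.*

*Proof* Multiplying $F$ and all the $B_k$ on the left by $I+\sigma N$ preserves (4). It changes the norms of $F_k$ and $r_k$ by factors in $[2/3,4/3]$. We may therefore work with $F(x)=x$ and $B_0=I+\sigma N$, provided we also obtain $\|x_{k+1}\|\le\|x_k\|/4$. In the original scaling this gives $\rho_k\le1/2$, so Step 2 accepts the full steps.

In the new scaling, $E_{k+1}=E_k(I-s_kv_k^T)$, so $\|E_k\|\le\sigma$. In the original scaling this gives $\|B_k^{-1}\|\le(1+\sigma)/(1-\sigma)\le2$.

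*One cycle.* Fix $z_0=\bar z$ and write $\pi=(M_0,G,\delta)$. By Lemma 4, all quantities in (11) are smooth functions of $(\pi,u)$ on a compact convex neighborhood of $(\pi_0,0)$. We choose it so small that

$$z_j^TGz_j\asymp1,\qquad w_j^TGw_j\asymp1\qquad(0\le j<\ell)\tag{16}$$

on it.

Call $\pi$ *admissible* if $M_0$ is singular, $G$ is positive definite, $\delta>0$, and each component of $\pi$ is within $\varepsilon$ of the corresponding component of $\pi_0$. Here $\varepsilon>0$ is small and depends only on $n$. For admissible $\pi$ and $u=0$, Lemma 3 and (12) show that $z_\ell=0$ and that the final matrix, which we denote by $\bar M$, is nilpotent.

By Lemma 4, the map $(\pi,u)\mapsto(\pi,z_\ell)$ has a Lipschitz local inverse near $(\pi_0,0)$. For admissible $\pi$ this inverse fixes $(\pi,0)$. Hence, if $\varepsilon$ is small, for every admissible $\pi$ and every $z$ with $\|z\|\le\varepsilon$ there is $u$ such that

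$$z_\ell=z,\qquad \|u\|+\|M_\ell-\bar M\|\le C\|z\|.\tag{17}$$

After decreasing $\varepsilon$, we also have the implication

$$\bar MT=TN,\quad e_1^TT^TGT=e_1^T\quad\Longrightarrow\quad\min_\pm\|T\pm I\|\le\tfrac12.\tag{18}$$

To see this, let $t_i$ be the columns of $T$ and let $\pi\to\pi_0$, so that $\bar M\to N$. The relations $\bar Mt_1=0$ and $t_1^TGt_1=1$ give $t_1\to e_1$, after possibly replacing $T$ by $-T$. Next, $t_{i+1}$ solves the linear system $\bar Mt_{i+1}=t_i$, $t_1^TGt_{i+1}=0$. Its coefficient matrix tends to $\binom{N}{e_1^T}$, which has full column rank. By induction, $t_{i+1}\to e_{i+1}$. This proves (18), and $\varepsilon$ is now fixed.

*The coordinates.* Let $\mathcal N$ be the set of nilpotent matrices of rank $n-1$ whose nonzero singular values lie in $[\sigma/2,\sigma]$. For $Z\in\mathcal N$, take a unit vector $b\in\ker Z$ and define

$$S(Z,\delta)=\big[\,b,\ \delta Z^+b,\ \dots,\ (\delta Z^+)^{n-1}b\,\big],$$

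where $Z^+$ is the Moore–Penrose inverse. This matrix is determined up to sign. Since $\operatorname{range}Z=\ker Z^{n-1}$ and $\operatorname{range}Z^+=b^\perp$, its columns form a scaled Jordan chain. Thus $S=S(Z,\delta)$ is nonsingular and

$$ZS=\delta SN,\qquad e_1^TS^TS=e_1^T,\qquad \|Se_i\|\le(2\delta/\sigma)^{i-1}.\tag{19}$$

If $c_0$ is small, then $\delta\le\varepsilon$ and $\|S^TS-e_1e_1^T\|\le\varepsilon$ whenever $\delta^2\le c_0$.

*The induction.* We maintain the following property. At $k=m\ell$ there is $Z_m\in\mathcal N$ such that, with $\delta=\delta_m$ and $S=S(Z_m,\delta)$,

$$x_k=\xi_mS\bar z,\qquad B_k=I+\delta SM_0S^{-1},\qquad M_0\text{ singular},\qquad\|M_0-N\|\le\varepsilon.\tag{20}$$

For $m=0$, take $Z_0=\sigma N$ and $M_0=N$, and let (20) define $x_0$.

Suppose that the cycles before $m$ have been constructed from (11) and that (20) holds. Then $\pi=(M_0,S^TS,\delta)$ is admissible. Put

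$$Z_{m+1}=\delta S\bar MS^{-1}.$$

This nilpotent matrix is obtained from $E_0=\sigma N$ by the updates of the earlier cycles, followed by those of the present cycle with $u=0$. An update with step $s$ subtracts $(Es)(Es)^T/\|s\|^2$ from $EE^T$. By (12) and (16), in cycle $i$ this matrix has norm

$$\delta_i^2\,\frac{(M_jw_j)^TG(M_jw_j)}{w_j^TGw_j}\le C\delta_i^2.$$

Consequently,

$$0\preceq\sigma^2NN^T-Z_{m+1}Z_{m+1}^T\preceq C\ell c_0I.$$

If $C\ell c_0\le3\sigma^2/4$, Weyl's inequalities give $Z_{m+1}\in\mathcal N$.

By (19), the matrix $T=S^{-1}S(Z_{m+1},\delta)$ satisfies the hypotheses of (18). Choose the sign so that $\|T-I\|\le1/2$. Let $\chi=\delta_{m+1}/\delta\in[1/2,1]$, and put

$$V=T\operatorname{diag}(1,\chi,\dots,\chi^{n-1}),\qquad S'=SV=S(Z_{m+1},\delta_{m+1}).$$

Then $\|V\|\le2$, $\|V^{-1}\|\le2^n$ and $\bar MV=\chi VN$.

Now perform the cycle with $\xi=\xi_m$ and with the vector $u$ given by (17) for $z=\eta_mV\bar z$. This is possible when $c_0$ is small. By (12),

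$$x_{k+\ell}=\xi_{m+1}S'\bar z,\qquad B_{k+\ell}=I+\delta_{m+1}S'M'S'^{-1},\qquad M'=\chi^{-1}V^{-1}M_\ell V.$$

The matrix $M'$ is singular because $M_\ell w_{\ell-1}=0$. Furthermore, for small $c_0$,

$$\|M'-N\|=\chi^{-1}\|V^{-1}(M_\ell-\bar M)V\|\le C\eta_m\le\varepsilon.$$

Thus (20) holds for $m+1$. None of the restrictions on $c_0$ depends on $m$.

Finally, (12), (16), (17) and (19) give, for $0\le j<\ell$,

$$\|x_{k+j}\|\asymp\xi_m\delta^j,\qquad \|r_{k+j}\|\le C\eta_m\delta^n\|x_{k+j}\|,\qquad \|x_{k+j+1}\|\le C\delta\|x_{k+j}\|.$$

The last factor $C\delta$ is at most $1/4$ when $c_0$ is small. □

The runs of Theorem 2 also satisfy the Dennis–Moré condition, since $\|E_ks_k\|/\|s_k\|=O(\delta_m)$. They therefore satisfy all four hypotheses H1–H4 of [1].

We can now prove the main result.

**Theorem 3** *Let $n\ge2$, $a>0$, $\theta_k\asymp(k+1)^{-a}$, and let $\gamma=\gamma_n(a)$ be given by (2).*

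*(i) Every run satisfying A1 and A2 obeys $\|F_k\|\le C^kk^{-\gamma k}$ for $k\ge1$.*

*For the next two statements, use $F(x)=x$ and $B_0=I$ if $a<1/2$, and problem (14) with any fixed $\sigma\in(0,1/3]$ if $a\ge1/2$.*

*(ii) There is a run with $\|F_k\|\ge\big(c/\log(k+2)\big)^kk^{-\gamma k}$ for all $k\ge1$. In particular, it has $\|x_k-x^*\|=k^{-(\gamma+o(1))k}$.*

*(iii) For every $K\ge1$ there is a run with $\|F_K\|\ge c^KK^{-\gamma K}\|F_0\|$, where $c$ does not depend on $K$.*

*Proof* (i) Put $a'=\min\{a,1/2\}$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_{j<k}\rho_j\le Ck^{1-a'}.\tag{21}$$

The arithmetic–geometric mean inequality gives $\|F_k\|\le(Ck^{-a'})^k\|F_0\|$. This settles the case $a\le n/2$.

Let $a>n/2$, and let (9) hold from $k_0$ on. Starting at $k_0$, form $m=\lfloor(k-k_0)/\ell\rfloor$ consecutive blocks of $\ell$ indices. Let $\mu_i$ be the largest $\rho_j$ in block $i$, for $1\le i\le m$. By (21), $\prod_i\mu_i\le(C\sqrt k/m)^m$. Since $\|F_j\|$ decreases at least geometrically, the first parenthesis in (9) is $O(i^{-a})$ on block $i$. Hence, for large $k$,

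$$\|F_k\|\le C^m(m!)^{-a}\big(C\sqrt k/m\big)^{(n-1)m}\le C^kk^{-(a+(n-1)/2)k/\ell}.$$

This is the desired bound.

(ii) If $a<1/2$, take $d_k=-(1-\theta_k/2)x_k$. Then $B_k=I$, condition (3) holds, and $x_{k+1}=\theta_kx_k/2$. This proves both (ii) and (iii) in that case.

Let $a\ge1/2$, so that $\gamma\ell=\max\{\ell/2,\ a+(n-1)/2\}$. Let $\underline\theta_m$ be the least $\theta_k$ with $m\ell\le k<(m+1)\ell$. Apply Theorem 2 with

$$\delta_m=\frac{c_1}{\sqrt{m+3}\,\log(m+3)},\qquad \eta_m=\min\Big\{c_0,\ \frac{\underline\theta_m}{C_0\delta_m^n}\Big\},\tag{22}$$

where $c_1$ is small. By (15), condition (3) holds, so we obtain a run. Moreover,

$$\eta_m\delta_m^\ell\ge c\min\big\{\delta_m^\ell,\ (m+1)^{-a}\delta_m^{n-1}\big\}\ge\frac{c\,(m+1)^{-\gamma\ell}}{\log^\ell(m+3)}.$$

For $m=\lfloor k/\ell\rfloor$ we have $\|F_k\|\ge\xi_{m+1}/C_0$. Multiplying the preceding inequalities proves the lower bound, and the last assertion follows from (i).

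(iii) For $a\ge1/2$, take instead $\delta_m=c_1/\sqrt K$ for $m\le K$ and $\delta_m=2^{K-m}\delta_K$ for $m>K$. Then $\sum\delta_m^2\le3c_1^2$. Define $\eta_m$ as in (22). Now $\eta_m\delta_m^\ell\ge cK^{-\gamma\ell}$ for $m\le K$, and (15) gives the result. □

**Remark 2** *The bound in (i) is uniform on the class of problems $F(x)=Ax$ with $\|A-I\|\le1/20$ and $B_0=I$, provided $\theta_k\le1/2$. Indeed, in this class $\nu_k=0$ and $\|E_k\|\le1/20$. Hence*

$$\tfrac5{11}\|F_k\|\le\|d_k\|\le\tfrac53\|F_k\|,\qquad \|F(x_k+d_k)\|\le\tfrac7{12}\|F_k\|.$$

*So every step is full, and $\sum\tau_k^2\le n/400$. The proof of (9) then works for all $k\ge1$, without the term $\|F_{k-1}\|$ and with $C$ depending only on $n$. Together with (iii) for $\sigma\le1/21$, this shows that the supremum of $\|F_K\|/\|F_0\|$ over the class lies between $c^KK^{-\gamma K}$ and $C^KK^{-\gamma K}$.*

The same two theorems give the sharp rates for faster forcing sequences. In both cases below, $2n-1$ Broyden steps may achieve, to leading order, only as much as one inexact Newton step.

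**Theorem 4** *Let $n\ge2$, and write $L_k=-\log\|F_k\|$.*

*(i) Let $\theta_k\asymp e^{-ak}$ with $a>0$. Every run satisfying A1 and A2 has $L_k\ge ak^2/(2\ell)-O(k)$. Some run on problem (14) has $L_k=ak^2/(2\ell)+O(k\log k)$.*

*(ii) Let $\theta_k=\min\{1/2,\|F_k\|^a\}$ with $0<a\le4/5$, and put $\varrho=(1+a)^{1/\ell}$. Every run satisfying A1 and A2 has $L_k\ge c\varrho^k$ for large $k$. Some run on problem (14) has $L_k\asymp\varrho^k$ for large $k$, and thus has R-order exactly $\varrho$.*

*Proof* (i) By (5), $\rho_k\to0$, so $\|F_{k-1}\|=O(e^{-ak})$. Then (9) gives $L_{k+\ell}\ge L_k+ak-C$, and summation proves the first claim.

For the second, apply Theorem 2 with $\delta_m$ as in (22) and $\eta_m=c_2e^{-am\ell}$. If $c_2$ is small, (3) holds. Since $-\log\xi_m=a\ell m^2/2+O(m\log(m+2))$, the claim follows from (15).

(ii) As $\rho_k\to0$ and $n\ge2$, the second parenthesis in (9) eventually absorbs all constants. Thus

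$$L_{k+\ell}\ge L_k+\min\{aL_k,\ L_{k-1}\}$$

for large $k$. Note that $a\varrho\le\frac45(9/5)^{1/3}<1$. Choose $c>0$ so that $L_k\ge c\varrho^k$ at $\ell+1$ consecutive large indices. The inequality then propagates, because $1+\min\{a,1/\varrho\}=\varrho^\ell$.

For the example, keep $\delta_m$ as in (22), and define recursively $\eta_m=c_2(\xi_m\delta_m^\ell)^a$. During cycle $m$ we have $\|F_k\|\ge\xi_m\delta_m^\ell/C_0$, so (3) holds if $c_2$ is small. Finally,

$$-\log\xi_{m+1}=(1+a)(-\log\xi_m)+O(\log(m+3)).$$

Hence $-\log\xi_m=O((1+a)^m)$, and (15) gives $L_k=O(\varrho^k)$. □

## 4 An example with GMRES

The residuals in Theorem 2 were chosen to slow the method down. In this section no such choice is available. As in the experiments of [1], we take $B_0=I$ and $\theta_k=1/(k+2)$, and solve the inner systems by GMRES. We start GMRES from zero and let $d_k$ be its first iterate that satisfies (3).

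**Theorem 5** *There are absolute constants $c_1,c_2>0$ with the following property. Let $K\ge1$, $0<\sigma\le1$ and $\epsilon=c_1/\sqrt K$, and put*

$$F(x)=Ax,\qquad A=\begin{pmatrix}1&\sigma\\-\sigma\epsilon^2&1\end{pmatrix},\qquad x_0=A^{-1}\begin{pmatrix}1\\ \epsilon\end{pmatrix}.$$

*Then the implementation just described performs $K$ full steps, and*

$$\|F_{k+1}\|\ge\frac{c_2\sigma}{\sqrt K}\|F_k\|\qquad(0\le k<K).$$

*Proof* Put $h=\sigma\epsilon$, $D=\operatorname{diag}(1,\epsilon)$ and $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, so that $A=I+hD\Omega D^{-1}$. We write

$$B_k=I+hDM_kD^{-1},\qquad F_k=\xi_kDf_k,\qquad f_k=(1,\phi_k)^T,$$

and set $\psi_k=(-1)^k\phi_k$ and $b_k=1-e_1^TM_ke_2$. When $s_k$ is parallel to $F_k$, the update (4) reads

$$M_{k+1}=M_k+(\Omega-M_k)f_k\,\frac{(1,\ \epsilon^2\phi_k)}{1+\epsilon^2\phi_k^2}.\tag{23}$$

We shall show that the iteration almost conserves the function

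$$H(x,y,b)=b(x+y)+\frac{1-xy}{x+y}=\Big(b-\frac14\Big)(x+y)+\frac{1+(x-y)^2/4}{x+y}.$$

If $b(x+y)(y+y')=1+y^2$, then

$$H(x,y,b)=b(x+y)+b(y+y')-y=H(y,y',b).\tag{24}$$

On the set $\mathcal K=\{x+y>0,\ |b-1|\le1/2,\ H\le3\}$ we have $1/3\le x+y\le12$ and $|x-y|\le12$.

We claim that, for $1\le k\le K$,

$$(\psi_{k-1},\psi_k,b_k)\in\mathcal K,\qquad \|M_ke_2\|\le\tfrac12,\qquad M_kf_{k-1}=\Omega f_{k-1}.\tag{25}$$

All implied constants below are absolute, and $c_1$ is taken sufficiently small.

Initially $M_0=0$, $\phi_0=1$ and $d_0=-F_0$. Hence $F(x_0+d_0)=-hD(1,-1)^T$, and the step is accepted with $\rho_0=h$. We get $\psi_0=\psi_1=1$. By (23), $M_1f_0=\Omega f_0$, $M_1e_2=O(\epsilon^2)$ and $H(\psi_0,\psi_1,b_1)=2+O(\epsilon^2)$. So (25) holds for $k=1$.

Suppose that (25) holds up to some $k<K$. Then $M_k$ is bounded, so $B_k$ is nonsingular. The vector

$$(m,m')^T:=M_kf_k=\Omega f_{k-1}+(\phi_k-\phi_{k-1})M_ke_2$$

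is bounded, and

$$m-\phi_k=(-1)^{k+1}b_k(\psi_{k-1}+\psi_k),\qquad |m-\phi_k|\ge\tfrac16.\tag{26}$$

The first GMRES iterate is $-\omega F_k$, where $\omega$ minimizes $\|F_k-\omega B_kF_k\|$. Here

$$B_kF_k=\xi_k\big(1+hm,\ \epsilon(\phi_k+hm')\big)^T.$$

The trial value $1/(1+hm)$ for $\omega$ cancels the first component of the residual and leaves a relative residual $O(\epsilon^2)$. This is at most $1/(K+1)\le\theta_k$. The zero vector fails (3), so GMRES stops after exactly one iteration.

The minimizer satisfies $1/\omega=\|B_kF_k\|^2/(F_k^TB_kF_k)=1+h\mu$, where

$$\mu=\frac{m(1+hm)+\epsilon^2m'(\phi_k+hm')}{1+hm+\epsilon^2\phi_k(\phi_k+hm')}=m+O(\epsilon^2).$$

Therefore

$$F(x_k+d_k)=(I-\omega A)F_k=\omega h\xi_k\,D\,(\mu-\phi_k,\ 1+\mu\phi_k)^T.$$

By (26), the norm of this vector is $\asymp h\|F_k\|$. Thus the full step is accepted and $\rho_k\ge ch$. Also $\phi_{k+1}-\phi_k=(1+\phi_k^2)/(\mu-\phi_k)$, which by (26) means

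$$\psi_k+\psi_{k+1}=\frac{1+\psi_k^2}{b_k(\psi_{k-1}+\psi_k)}+O(\epsilon^2).$$

The fraction is bounded and is at least $1/18$. By (23), $M_{k+1}f_k=\Omega f_k$ and $M_{k+1}e_2=M_ke_2+O(\epsilon^2)$. Hence (24) gives

$$H(\psi_k,\psi_{k+1},b_{k+1})=H(\psi_{k-1},\psi_k,b_k)+O(\epsilon^2).$$

The total changes of $H$ and of $M_ke_2$ since the first step are thus $O(K\epsilon^2)=O(c_1^2)$. For small $c_1$, (25) holds at $k+1$. This completes the induction, and the bound $\rho_k\ge ch$ proves the theorem. □

**Remark 3** *On the same system, Broyden's method with exact solves and full steps terminates in at most four iterations [4]. Newton–GMRES with the same forcing terms gives $\|F_K\|\le\|F_0\|/(K+1)!$. Theorem 5 gives instead $\|F_K\|\ge(c_2\sigma/\sqrt K)^K\|F_0\|$. For fixed $\sigma\le1/20$, this matches the upper bound of Remark 2 up to a factor $C^K$. Adding an identity block extends the example to every $n\ge2$.*

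## 5 Final remarks

For the good Broyden update in fixed dimension $n\ge2$, Theorems 3 and 4 turn the superlinear convergence statement of [1] into rates whose leading exponents cannot be improved. The choice $\theta_k=1/(k+2)$ has the same worst-case exponent as the looser choice $\theta_k=(k+2)^{-1/2}$. Forcing terms of order $k^{-a}$ guarantee the exponent $1$ exactly when $a\ge(3n-1)/2$, whereas Newton's method needs only $a\ge1$.

These are worst-case statements, and their constants depend on the dimension. They do not describe typical performance on large test problems. The infinite runs of Section 3 use residuals that satisfy (3) but are not claimed to come from a Krylov solver, and the matrix in Section 4 depends on the number of steps. We do not know whether GMRES can sustain the exponent $1/2$ forever on one fixed finite-dimensional problem.
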